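# The Price of Collusion-Proof Communication for Federated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized federated bandits, the server buys enough data in each communication round to satisfy a determinant constraint with threshold $\beta$. A truthful mechanism can do this at optimal social cost, but Wei et al. (2024) observed that clients can still profit by misreporting together, and left this problem open. We show that preventing it is very expensive. If no coalition of the $N$ clients can strictly raise the expected utility of all its members, the social cost ratio is $\Omega(N/\log^2N)$, for every $\beta$ and even in dimension one. For $\beta\ge 1/2$, a deterministic mechanism attains $O(N/\log N)$. When the threshold is relaxed to $\beta^{1+\epsilon}$, the optimal ratio follows the staircase $\sup_k\min\{N^k,1/\epsilon\}^{1/(k+1)}$, up to constants whenever $1/\epsilon$ is polynomial in $N$. Finally, if collusion only has to be unprofitable after the server's random coins are published, an expected ratio of $O(\log^3N)$ is attainable without relaxing the constraint.

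## 1 Introduction

Federated linear bandit protocols reach near-centralized regret by occasionally pooling their clients' statistics (Wang et al., 2020). Wei et al. (2023) made participation costly. In their protocol, the server pays enough clients to keep the determinant of its covariance matrix within a factor $\beta$ of the fully pooled one. Wei et al. (2024) made the costs private and proposed Truth-FedBan, which aims at truthful reports and near-optimal *social cost*, the total true cost of the participants.

Their incentive guarantee concerns one client at a time. In their experiments, payments grow when many clients over-report together, and they leave collusion for future work. We ask how much of the social cost guarantee can survive a remedy.

We impose a mild requirement, weak group strategyproofness: no joint misreport should strictly benefit every member of a coalition. Colluders cannot exchange money. Since the requirement is mild, lower bounds for it also apply to stronger ones.

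Almost nothing of the guarantee survives. Dropping the most expensive clients first is collusion-proof and has ratio $N$, and we prove that no mechanism improves on this by more than $O(\log^2N)$. The bound allows randomization and unlimited computation. It holds on instances without monopolies, for the values of $\beta$ used in the regret analysis.

We then study two ways around the bound. The first is to relax the threshold to $\beta^{1+\epsilon}$. The optimal ratio is then governed by

$$
\Phi=\Phi(N,\epsilon)=\sup_{k=0,1,2,\dots}\ \min\{N^k,\,1/\epsilon\}^{1/(k+1)},\qquad \Phi(N,0)=N. \tag{1}
$$

As $\epsilon$ decreases, $\Phi$ equals $\epsilon^{-1/2}$ until $\epsilon=N^{-1}$, and stays at $N^{1/2}$ until $\epsilon=N^{-3/2}$. It then equals $\epsilon^{-1/3}$ until $\epsilon=N^{-2}$, pauses at $N^{2/3}$, and so on. The second way is to draw a deterministic collusion-proof mechanism at random and announce it before collecting reports. This makes the ratio polylogarithmic. Table 1 summarizes the results.

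| Mechanism | Resists | Threshold met | Social cost ratio |
|---|---|---|---|
| VCG | individuals | $\beta$ | $1$ |
| Any mechanism (Theorem 10) | coalitions | $\beta$ | $\Omega(N/\log^2N)$ |
| Best deferred-acceptance auction (Theorem 9, Proposition 11) | coalitions | $\beta$ | $\Theta(N/\log N)$ |
| Best mechanism, $\epsilon\ge N^{-O(1)}$ (Theorem 10) | coalitions | $\beta^{1+\epsilon}$ | $\Theta(\Phi)$ |
| Algorithm 2 (Theorem 12) | coalitions, given the coins | $\beta$ | $O(\log^3N)$ |

*Table 1: Ratios to the cheapest $\beta$-feasible set, for $\beta\ge1/2$.*

## 2 Related Work

### 2.1 Federated Bandit Learning

Determinant-based communication underlies both synchronous and asynchronous protocols (Wang et al., 2020; He et al., 2022). Incentives have also been studied in multi-armed models (Barnea et al., 2026; Pavamana and Singh, 2026). The selection problem considered here is due to Wei et al. (2023, 2024). We know of no earlier bound for it under collusion.

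### 2.2 Mechanism Design

Resistance to coalitions with side payments essentially forces posted prices (Goldberg and Hartline, 2005). Without side payments, deferred-acceptance and clock auctions are weakly group strategyproof (Milgrom and Segal, 2020). Both of our algorithms are of this kind, and their incentive proofs follow that work.

The closest approximation results are those of Dütting et al. (2017). For knapsack *welfare maximization*, they show that deferred acceptance achieves a logarithmic ratio but not a constant one. Our one-dimensional instances are knapsack *cost minimization* problems, where the loss turns out to be almost linear. Ferraioli and Ventre (2023) prove a linear lower bound for obviously strategyproof scheduling. Both earlier lower bounds use the sequential form of the mechanism, whereas our main bound assumes no such form. Feldman et al. (2022) show that randomization helps clock auctions for welfare, and Deng et al. (2024) study descending auctions for submodular value minus cost.

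Two of our ideas have precedents in the study of overpayment. The counting step in Theorem 7 is a multi-level version of the pairwise comparison argument of Elkind et al. (2004). Balancing two kinds of error by reweighting bids appears in Karlin et al. (2005).

## 3 Preliminary: Participant Selection under Collusion

Like Wei et al. (2024), we analyze incentives within one communication round. An *instance* consists of the server's $d\times d$ matrix $V_0\succ0$, including the ridge term, and public client updates $\Delta V_1,\dots,\Delta V_N\succeq0$, where $N\ge2$. Put

$$
V(S)=V_0+\sum_{i\in S}\Delta V_i,\qquad \phi(U)=\frac{\det V([N]\setminus U)}{\det V([N])}.
$$

For $\beta\in(0,1)$, a participant set $S$ is *$\beta$-feasible* if $\phi([N]\setminus S)\ge\beta$. We call $U$ *omissible* if $\phi(U)\ge\beta$. Subsets of omissible sets are omissible. We write $U+i$ and $U-i$ for adding and removing a client, and $c(U)=\sum_{i\in U}c_i$ for any vector $c$.

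Client $i$ has a private cost $D_i\in[0,1]$. Let $\mathrm{OPT}$ be the minimum of $D(S)$ over $\beta$-feasible sets. Bounding the costs only strengthens our lower bounds, and it keeps payments to monopolies finite.

Given reports $b\in[0,1]^N$, a mechanism selects client $i$ with probability $x_i(b)$ and pays it $p_i(b)$ in expectation. We keep two conventions of Wei et al. (2024). Only participants are paid, so $x_i(b)=0$ implies $p_i(b)=0$. The mechanism is also individually rational, so $p_i(b)\ge b_ix_i(b)$.

**Definition 1 (Collusion-Proofness).** A mechanism is *collusion-proof* if there are no costs $D$, nonempty coalition $C$, and reports $b$ agreeing with $D$ outside $C$, such that

$$
p_i(b)-D_ix_i(b)>p_i(D)-D_ix_i(D)\qquad\text{for all } i\in C.
$$

Coalitions of size one give ordinary truthfulness.

**Definition 2 (Approximation).** Let $\alpha\ge1$ and $\epsilon\in[0,1]$. A mechanism is an *$[\alpha,1+\epsilon]$-approximation* if its output $S$ is always $\beta^{1+\epsilon}$-feasible, and $\mathbb E[D(S)]\le\alpha\,\mathrm{OPT}$ under truthful reports.

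Throughout, $\gamma=\beta^{1+\epsilon}$ and $B=\ln(1/\beta)$.

Truth-FedBan stops at the threshold $\beta^{1-1/e}$. This exceeds $\beta$, so our lower bound for $\epsilon=0$ covers every mechanism with that stopping condition. For the same reason, the cost bound in Theorem 9 of Wei et al. (2024) cannot hold as stated: the empty set may be $\beta$-feasible and still fail the condition. We therefore use VCG, which selects an optimal set, as the truthful benchmark.

## 4 Methodology

### 4.1 Structure of Collusion-Proof Mechanisms

Call an instance *rigid* if every $\gamma$-feasible set is $\beta$-feasible. In this subsection we fix a collusion-proof $[\alpha,1+\epsilon]$-approximation on a rigid instance.

We give each client a positive cost $y_i$. By *profile $P$* we mean the vector equal to $y_i$ for $i\in P$ and to $0$ elsewhere, and we write $x_i(P)$ and $p_i(P)$ accordingly.

**Lemma 3 (Generic Costs).** Given nonempty open intervals $I_i\subseteq(0,1)$, there are $y_i\in I_i$ such that for all $P$ and all $i\notin P$:

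- (a) if $x_i(P+i)=0$, then $p_i(P)<y_i$;
- (b) if $x_i(P+i)=1$, then $p_i(P)>y_i$;
- (c) if $P+i$ is omissible, then $x_i(P+i)=0$ and $p_i(P)=0$.

*Proof.* Fix the other clients' reports as in profile $P$. Suppose that $i$ is never selected when it reports $z>0$. With true cost $z$ it earns $0$, and by reporting $0$ it would earn at least $p_i(P)-z$. Hence $p_i(P)\le z$. This gives (a) with a weak inequality.

If $P+i$ is omissible, then $\mathrm{OPT}=0$ whatever $i$'s cost is. So $i$ is never selected at any $z>0$, and (c) follows. Under the hypothesis of (b), a client with cost $0$ could report $y_i$ and receive at least $y_i$. Hence $p_i(P)\ge y_i$.

To make the inequalities strict, draw each $y_i$ independently and uniformly from $N2^N$ points of $I_i$. The number $p_i(P)$ does not depend on $y_i$. Each of the $N2^{N-1}$ equalities $p_i(P)=y_i$ therefore has probability at most $1/(N2^N)$, so some draw avoids them all. ∎

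Fix such costs. The next lemma shows that a client who alone suffices cannot be selected at random.

**Lemma 4 (No Lottery).** If $a\in P$ and $P-a$ is omissible, then $x_a(P)\in\{0,1\}$.

*Proof.* Suppose $0<x_a(P)<1$. Some set $S\not\ni a$ is then output with positive probability at profile $P$. Let $C=(S\cap P)+a$ and $P'=P\setminus C$.

The set $P'+a$ is disjoint from $S$, so it is omissible by rigidity. For every other $i\in C$, the set $P'+i\subseteq P-a$ is omissible. By Lemma 3(c), all members of $C$ earn $0$ when the true profile is $P'$. By reporting profile $P$ instead, each receives $p_i(P)\ge y_ix_i(P)>0$ at no cost. This contradicts collusion-proofness. ∎

The central lemma says that clients who are selected one at a time cannot be replaced by a single client when they all have positive cost, however large their total cost is.

**Lemma 5 (Team Lemma).** Let $Z$ and $Q$ be disjoint, and let $a\in Z$. Suppose that $Z$ and $(Z-a)\cup Q$ are omissible, and that $x_j(Z+j)>0$ for every $j\in Q$. Then $x_a(Z\cup Q)=0$.

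*Proof.* Suppose not, and take an inclusion-minimal $P\subseteq Q$ with $x_a(Z\cup P)>0$. By Lemma 3(c), $P$ is nonempty. By Lemma 4, $x_a(Z\cup P)=1$.

*Case 1: $x_j(Z\cup P)>0$ for some $j\in P$.* Let the true profile be $P'=(Z-a)\cup(P-j)$, in which $a$ and $j$ have cost $0$. Client $j$ earns $0$ by Lemma 3(c). Minimality gives $x_a(P'+a)=0$, so $a$ earns less than $y_a$ by Lemma 3(a). If the two report $y_a$ and $y_j$, then $a$ receives at least $y_a$ and $j$ receives a positive amount. Both gain.

*Case 2: $x_j(Z\cup P)=0$ for all $j\in P$.* Let the true profile be $Z\cup P$, at which every $j\in P$ earns $0$. Since $Z$ is omissible, Lemma 4 gives $x_j(Z+j)=1$, and Lemma 3(b) gives $p_j(Z)>y_j$. If all members of $P$ report $0$, each earns at least $p_j(Z)-y_j>0$.

Both cases contradict collusion-proofness. ∎

### 4.2 A Nearly Linear Lower Bound

Fix integers $k\ge1$ and $n\ge2$ with $kn+1\le N$. The *layered instance* has levels $L_0=\{0\}$ and $L_1,\dots,L_k$, where each of the latter has $n$ clients. Client $0$ has mass $m_0=n^k/\beta$, and each client in $L_\ell$ with $\ell\ge1$ has mass $n^{k-\ell}$. Any remaining clients have mass $0$, and cost $0$ in all profiles below. For any ridge parameter $\lambda>0$, set

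$$
\mu=\sum_{\ell=1}^k n^{k-\ell},\qquad v=\frac{\beta n\mu}{1-\beta},\qquad V_0=\lambda I,\qquad \Delta V_i=\frac{\lambda m_i}{v}\,e_1e_1^\top .
$$

A *transversal* contains exactly one client from each of $L_0,\dots,L_k$.

**Lemma 6 (Layered Instance).** If $\epsilon(2+B)n^k\le1$, the instance is rigid. Moreover, let $J=\{i_0,\dots,i_k\}$ be a transversal, let $\ell\ge1$, and let $Z=J-i_\ell$. Then:

- (i) $J$ is not omissible, but all its proper subsets are;
- (ii) $(Z-i_r)\cup L_\ell$ is omissible for every $r<\ell$;
- (iii) no omissible set contains $i_0,\dots,i_{\ell-1}$ and two clients of $L_\ell$.

*Proof.* We have $v+m([N])=v+n\mu+n^k/\beta=(v+n^k)/\beta$. The determinant ratio of a participant set $S$ is thus $\beta(v+m(S))/(v+n^k)$, and $S$ is $\beta$-feasible exactly when $m(S)\ge n^k$.

An infeasible $S$ excludes client $0$, so its mass is an integer at most $n^k-1$. Its ratio is therefore less than $\beta e^{-1/(v+n^k)}$. Since $B\le(1-\beta)/\beta$, we have $Bv\le n\mu\le2n^k$. Hence $\epsilon B(v+n^k)\le1$, and the ratio is less than $\gamma$. This proves rigidity.

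Because $n\mu-n^k=\mu-1$, a set $U$ is omissible exactly when $0\notin U$ or $m(U-0)\le\mu-1$. Claim (i) follows. Claim (ii) is immediate for $r=0$, and for $1\le r<\ell$ it follows from $m(L_\ell)=n^{k-\ell+1}\le n^{k-r}$. Claim (iii) follows from $2n^{k-\ell}\ge\sum_{r=\ell}^k n^{k-r}$. ∎

By (i), no client is a monopoly. The instance also occurs in the protocol of Wei et al. (2024) for every large horizon $T$, where the trigger threshold is of order $T/\log T$. Offer singleton arm sets along $e_1$ until the clients hold these matrices. Then offer client $0$ the zero arm until it triggers communication.

**Theorem 7 (Lower Bound).** Let $n\ge2k$, $kn+1\le N$ and $\epsilon(2+B)n^k\le1$. Every collusion-proof $[\alpha,1+\epsilon]$-approximation on the layered instance satisfies

$$
\alpha\ge(n/k-1)^{k/(k+1)}.
$$

*Proof.* Let $\rho=(n/k-1)^{1/(k+1)}\ge1$ and $\eta\in(0,1)$. Apply Lemma 3 with $I_i=((1-\eta)\rho^{-\ell},\rho^{-\ell})$ for $i\in L_\ell$.

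Suppose first that $x_0(J)>0$ for some transversal $J$. By Lemma 4, $x_0(J)=1$, so the social cost is at least $1-\eta$. By Lemma 6(i), $\mathrm{OPT}\le\rho^{-k}$. Thus $\alpha\ge(1-\eta)\rho^k$.

Otherwise, each of the $n^k$ transversals $J$ has a member $i_\ell$ with $\ell\ge1$ and $x_{i_\ell}(J)>0$, because $J$ is not omissible. Assign $J$ to the set $Z=J-i_\ell$. There are only $kn^{k-1}$ such sets, so some $Z$ receives at least $n/k$ transversals. Let $\ell$ be its missing level. Then

$$
Q=\{j\in L_\ell:\ x_j(Z+j)>0\}\quad\text{satisfies}\quad |Q|\ge n/k.
$$

Consider profile $Z\cup Q$. By Lemma 6(i) and (ii), Lemma 5 applies with $a=i_r$ for each $r<\ell$. So none of $i_0,\dots,i_{\ell-1}$ is selected. By Lemma 6(iii), at least $|Q|-1$ members of $Q$ are selected, at total cost at least $(1-\eta)(n/k-1)\rho^{-\ell}$. Lemma 6(ii) gives $\mathrm{OPT}\le\rho^{-(\ell-1)}$. Hence

$$
\alpha\ge(1-\eta)(n/k-1)/\rho=(1-\eta)\rho^k.
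$$

Letting $\eta\to0$ completes the proof. ∎

### 4.3 A Matching Mechanism and the Optimal Trade-off

Algorithm 1 drops clients in order of weighted cost. The weights depend only on the public matrices.

> **Algorithm 1: Weighted Omission**
>
> **Require:** threshold $\gamma$, weights $w_i>0$, reports $b$
> 1. Set $U\leftarrow\emptyset$. Scan the clients by decreasing score $b_i/w_i$, breaking ties by index.
> 2. Add the scanned client $i$ to $U$ if $\phi(U+i)\ge\gamma$. Otherwise select it.
> 3. Let $j_1,j_2,\dots$ be the omitted clients in order, with scores $\sigma_1\ge\sigma_2\ge\cdots$, and let $\sigma_0=\infty$.
> 4. Pay each selected $i$ the amount $\min\{1,w_i\sigma_{r(i)}\}$, where $r(i)$ is the least $r\ge0$ with $\phi(\{j_1,\dots,j_r\}+i)<\gamma$.

**Proposition 8.** Algorithm 1 outputs a $\gamma$-feasible set, is individually rational, and is collusion-proof.

*Proof.* Feasibility is maintained at every step. A selected $i$ is scanned after $j_1,\dots,j_{r(i)}$, so its payment is at least $b_i$.

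Suppose all members of $C$ gain by reporting $b$ instead of $D$. Each $i\in C$ must be selected under $b$ and paid more than $D_i$. Thus $D_i/w_i<\sigma_{r(i)}$, where all quantities refer to the run on $b$. The clients $j_1,j_2,\dots$ lie outside $C$ and keep their scores under $D$. So every client $i$ selected under $b$ is still scanned after $j_1,\dots,j_{r(i)}$ under $D$. By induction along the scan, both runs omit the same sequence. The payments then coincide, a contradiction. ∎

Define the *leverage* of client $i$ by $h_i=\operatorname{tr}(V([N])^{-1}\Delta V_i)$, and let

$$
\psi(s)=\sup_{k=0,1,2,\dots}\Phi^{-k}\min\{N^k,s\}.
$$

**Theorem 9 (Social Cost).** For every $d$ and $\beta$, Algorithm 1 has the following guarantees.

- (a) Let $\epsilon>0$. Set $w_i=\psi(h_i/(\epsilon B))$ if $h_i>0$, and $w_i=1$ otherwise. The ratio is at most $3\Phi/\gamma$.
- (b) Let $\epsilon=0$. Number the clients so that $h_1\le\dots\le h_N$, and set $w_i=N^{i/(2N)}$. The ratio is at most $2N/\ln N+2\sqrt N/\beta$.
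- (c) With $\epsilon=0$ and equal weights, the ratio is at most $N$.

The proof is in Appendix A. Combining it with Theorem 7 gives the trade-off. Let

$$
\kappa=\max\big\{1,\ \lceil\min\{\ln N,\ \log_N(1/\epsilon)\}\rceil\big\}.
$$

This is a constant when $1/\epsilon$ is polynomial in $N$, and it never exceeds $\lceil\ln N\rceil$.

**Theorem 10 (Optimal Trade-off).** Let $d\ge1$, $\beta\in[1/2,1)$ and $\epsilon\in[0,1]$. Let $\alpha^\star$ be the infimum of the $\alpha$ for which every $N$-client instance in dimension $d$ admits a collusion-proof $[\alpha,1+\epsilon]$-approximation. Then

$$
\frac{\Phi}{33\kappa^2}\le\alpha^\star\le12\,\Phi .
$$

For $\epsilon=0$, the bound $\alpha^\star\ge N/(33\lceil\ln N\rceil^2)$ holds for every $\beta\in(0,1)$.

*Proof.* The upper bound follows from Theorem 9(a) and (c), since $\gamma\ge1/4$.

For $k\ge1$, put $M_k=\min\{N,\epsilon^{-1/k}\}$. The $k$-th term of (1) is $\Phi_k=M_k^{k/(k+1)}$. We claim that $\alpha^\star\ge\Phi_k/(12k^2)$. This is trivial if $M_k<12k^2$. Otherwise take $n=\lfloor M_k/(3k)\rfloor\ge4k$. Then $kn+1\le N$ and $\epsilon(2+B)n^k\le3\epsilon n^k\le1$. Also $n/k-1\ge M_k/(3k^2)-2\ge M_k/(6k^2)$, so Theorem 7 gives the claim. The restriction on $\beta$ was used only for rigidity, which is automatic when $\epsilon=0$.

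If $N^\kappa\ge1/\epsilon$, the terms of (1) do not increase beyond $k=\kappa$, so $\Phi=\Phi_k$ for some $1\le k\le\kappa$. Otherwise $\kappa\ge\ln N$, and $\Phi_\kappa=N^{\kappa/(\kappa+1)}\ge N/e\ge\Phi/e$. The result follows from $12e<33$. ∎

For deferred-acceptance auctions, a class that includes Algorithm 1, Theorem 9(b) is tight. Appendix B recalls the definition and proves the following.

**Proposition 11.** For $\epsilon=0$ and every $\beta$ and $d$, every deterministic deferred-acceptance auction has worst-case ratio at least $(1/e-o(1))N/\ln N$.

### 4.4 Public Coins and Learning Performance

A lottery over collusion-proof mechanisms need not satisfy Definition 1, because different members of a coalition can gain under different outcomes. Once the outcome is announced, however, no coalition can gain. This weaker guarantee is much cheaper.

Algorithm 2 maintains an omitted set $U$ and prices $\pi_i$. A client $i\notin U$ is *active* if $U+i$ is omissible, and *blocked* otherwise. To *offer $z$* to an active client means to set $\pi_i\leftarrow\min\{\pi_i,z\}$ and to add $i$ to $U$ if $b_i>z$. Offers to other clients have no effect.

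> **Algorithm 2: Probing Clock**
>
> **Require:** $\Lambda=\lceil\log_2N\rceil$, $q=1+1/\Lambda$, independent public coins $\xi_{i,M}$ uniform on $[0,1]$
> 1. Set $U\leftarrow\emptyset$ and $\pi_i\leftarrow1$ for all $i$.
> 2. For each phase $M=N,N/2,N/4,\dots$, set $z\leftarrow M$ and visit the clients by decreasing leverage. At client $i$:
>    - (regular offer) offer $\max\{z,M/N\}$;
>    - (probe) offer $\max\{M\xi_{i,M},M/N\}$;
>    - if $i$ left at the probe, set $z\leftarrow z/q$.
> 3. Select the clients that never leave, and pay their limiting prices.

The computation is finite. After a phase in which $M$ is below every positive report, all active clients have report $0$ and limiting price $0$.

A departure at a probe is evidence that the clients just visited have large total cost. Most of that cost lies outside the optimal set, so those clients can replace optimal clients who later refuse the reduced price. Appendix C turns this into a proof.

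**Theorem 12 (Public Coins).** For every outcome of the coins, Algorithm 2 outputs a $\beta$-feasible set, is individually rational, and is collusion-proof. For every instance and cost vector,

$$
\mathbb E[D(S)]\le648\,\lceil1/\beta\rceil\,\lceil\log_2N\rceil^3\cdot\mathrm{OPT}.
$$

Either algorithm can replace the selection step of Truth-FedBan. The learning analysis of Wei et al. (2023, Theorem 4) uses the selected set only through its determinant ratio, which is also how Wei et al. (2024) apply it. For an enforced threshold of at least $e^{-1/N}$, it states regret $O(d\sqrt T\log T)$ and communication cost $O(N^2d^3\log T)$. Such thresholds exceed $1/2$, so Table 1 applies to them.

## 5 Conclusion

The near-optimal social cost sought by Wei et al. (2024) is incompatible with even weak resistance to collusion. Under the exact determinant constraint, the best ratio is linear in $N$ up to logarithms. Relaxing the constraint improves it along the staircase (1), and publishing random coins makes it polylogarithmic.

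Three questions remain. For exact feasibility, one factor of $\log N$ separates our bounds for general mechanisms. We do not know whether public coins allow a constant ratio. Finally, our lower bound uses the convention that only participants are paid, and does not cover mechanisms that also pay non-participants.

## Appendix A: Proof of Theorem 9

**Lemma 13.** For disjoint sets $U$ and $X$,

$$
\phi(U)-h(X)\le\phi(U\cup X)\le\phi(U)e^{-h(X)}.
$$

*Proof.* Let $A_X=V([N])^{-1/2}\big(\sum_{i\in X}\Delta V_i\big)V([N])^{-1/2}$, so that $\operatorname{tr}A_X=h(X)$. For $s\in[0,1]$, put $W=I-A_U-sA_X$ and $f(s)=\det W$. Then $f(0)=\phi(U)$, $f(1)=\phi(U\cup X)$, and $-f'(s)=f(s)\operatorname{tr}(W^{-1}A_X)$.

Since $0\prec W\preceq I$, we have $W^{-1}\succeq I$ and $(\det W)W^{-1}\preceq I$. Hence $f(s)h(X)\le-f'(s)\le h(X)$. Integration gives both bounds. ∎

Let $S$ be the output under truthful reports, and let $O$ be an optimal $\beta$-feasible set. For $\sigma>0$, let $F_\sigma$ and $R_\sigma$ consist of the clients with score at least $\sigma$ in $S\setminus O$ and $O\setminus S$, respectively. Then

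$$
D(S\setminus O)=\int_0^\infty w(F_\sigma)\,d\sigma,\qquad D(O\setminus S)=\int_0^\infty w(R_\sigma)\,d\sigma .
$$

To prove a ratio $\alpha\ge1$, it suffices to show $w(F_\sigma)\le\alpha w(R_\sigma)$ for every $\sigma$. Fix $\sigma$, drop the subscript, and assume $F\neq\emptyset$.

**Lemma 14 (Exchange).** Every $j\in F$ satisfies $0<h_j\le B$ and

$$
\beta\,h(F-j)+(\beta-\gamma)<h(R). \tag{2}
$$

*Proof.* Clients with leverage $0$ are always omitted. Since $j\notin O$, we have $\beta\le\phi(\{j\})\le e^{-h_j}$.

Let $U$ be the set of omitted clients with score at least $\sigma$. It contains all clients omitted before $j$ was scanned, so $\phi(U+j)<\gamma$. The set $(U\setminus R)\cup F$ is disjoint from $O$ and hence omissible. Lemma 13 gives

$$
\beta e^{h(F-j)}\le\phi\big((U\setminus R)+j\big)\le\phi(U+j)+h(R)<\gamma+h(R).
$$

Now use $e^u\ge1+u$. ∎

**Part (c).** By (2), $R$ is nonempty, so $|F|\le N|R|$.

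**Part (b).** Let $r$ be the largest index in $R$. By (2), $h_r>0$. The members of $F$ with index below $r$ have total weight at most

$$
\frac{w_r}{N^{1/(2N)}-1}\le\frac{2N}{\ln N}\,w(R).
$$

Let $F^+$ be the rest of $F$. If it is nonempty, apply (2) to some $j\in F^+$ to get $\beta(|F^+|-1)h_r<|R|h_r$. Thus $|F^+|\le2|R|/\beta$. All weights lie in $[1,\sqrt N]$, so $w(F^+)\le(2\sqrt N/\beta)\,w(R)$.

**Part (a).** The function $\psi$ is nondecreasing and subadditive, and $\psi(us)\le u\psi(s)$ for $u\ge1$, because each term of its supremum has these properties. The term $k=0$ gives $\psi(s)\ge\min\{1,s\}$, and (1) gives $\psi(1/\epsilon)\le\Phi$.

For $1\le u\le N$ we have $u\min\{N^k,s\}\le\min\{N^{k+1},us\}$, and therefore $u\psi(s)\le\Phi\psi(us)$. Take at most $N$ nonnegative numbers $s_i$ with sum $s>0$, and put $s_i'=\max\{s_i,s/N\}$. Applying the last inequality at $s_i'$ with $u=s/s_i'$ gives

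$$
\sum_i\psi(s_i)\le\sum_i\psi(s_i')\le\Phi\psi(s)\sum_i\frac{s_i'}{s}\le2\Phi\psi(s). \tag{3}
$$

Now let $s_i=h_i/(\epsilon B)$ and fix $j\in F$. Since $\beta-\gamma=\gamma(e^{\epsilon B}-1)\ge\gamma\epsilon B$, inequality (2) gives $s(R)>\gamma$ and $s(F-j)<s(R)/\beta$. By subadditivity, $w(R)\ge\psi(s(R))\ge\gamma$. Hence

$$
w_j\le\psi(1/\epsilon)\le\frac{\Phi}{\gamma}\,w(R),\qquad
w(F-j)\le2\Phi\,\psi\big(s(R)/\beta\big)\le\frac{2\Phi}{\beta}\,w(R),
$$

where the second bound uses (3). Their sum is at most $(3\Phi/\gamma)\,w(R)$. ∎

## Appendix B: Proof of Proposition 11

At each step, a *deferred-acceptance auction* gives every remaining client a score. The score is nondecreasing in the client's own report, and otherwise depends only on the identities and reports of the clients already rejected. The client with the highest positive score is rejected, with ties broken by index. When no score is positive, the remaining clients are selected. Algorithm 1 has this form, with score $1+b_i/w_i$ while $\phi(U+i)\ge\gamma$ and $0$ afterwards.

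In such an auction, lowering the reports of remaining clients does not change the steps already taken, nor a decision to stop.

Use the layered instance with $\rho=(n-1)^{1/(k+1)}$, and initially give cost $\rho^{-\ell}$ to every client in $L_\ell$. Follow the run. Whenever a level $\ell\ge1$ has its first rejection, lower the costs of its other members to $0$. Continue until the auction ends or rejects client $0$. Call a level $\ell\ge1$ *untouched* if it has had no rejection by then.

If the auction ends with client $0$ selected, lower all untouched levels to cost $0$. The clients with positive cost now lie in one transversal, so $\mathrm{OPT}\le\rho^{-k}$ by Lemma 6(i). The social cost is at least $1$.

If client $0$ is rejected, Lemma 6(i) shows that some level is untouched. Let $\ell$ be the least one, and lower the other untouched levels to cost $0$. By Lemma 6(iii), at least $n-1$ clients of $L_\ell$ are selected, at cost at least $(n-1)\rho^{-\ell}$. By Lemma 6(ii), $\mathrm{OPT}\le\rho^{-(\ell-1)}$.

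In both cases the ratio is at least $(n-1)^{k/(k+1)}$. With $k=\lceil\ln N\rceil$ and $n=\lfloor(N-1)/k\rfloor$, this is at least $(n-1)/e$. ∎

## Appendix C: Proof of Theorem 12

**Feasibility and incentives.** Only active clients leave, so $U$ stays omissible. A client that never leaves has $\pi_i\ge b_i$ throughout.

Fix the coins and compare a coalition's misreport with the truthful run. If the runs never differ, nobody gains. At their first difference, a coalition member either leaves or accepts a price below its cost. Prices never rise, so that member earns at most $0$ and does not gain.

**The cost of active clients.** From now on reports are truthful. In phase $M$, call a client *exposed* if it is active after its regular offer and has $D_i>M/N$. An exposed client has $D_i\le z\le M$ and leaves at its probe with conditional probability $D_i/M$. No other client leaves at a probe.

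Since $q^{\Lambda^2}\ge2^\Lambda\ge N$, no client is exposed after $\Lambda^2$ probe departures. The expected total cost of the exposed clients is $M$ times the expected number of probe departures, so it is at most $\Lambda^2M$. A client that is active at the end of the phase either was exposed or has cost at most $M/N$.

Let $Y_M$ be the total cost of the active clients at the start of phase $M$. Applying the above to phase $2M$ gives

$$
\mathbb E[Y_M]\le2M(\Lambda^2+1)\le4\Lambda^2M. \tag{4}
$$

This also holds for the first phase, where $Y_N\le N$.

**A reference solution.** Let $O$ be optimal. If $\mathrm{OPT}=0$, no member of $O$ ever leaves, and no client outside $O$ is ever blocked. All clients with positive cost then leave. So assume $\mathrm{OPT}>0$, and put $g=\lceil1/\beta\rceil$ and $H=8g\,\mathrm{OPT}$.

Between phases, the analysis maintains a set $X$ of substitutes, initially empty, such that

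$$
X\cap(O\cup U)=\emptyset,\qquad h(X)\ge g\,h(O\cap U). \tag{5}
$$

Let $K=(O\setminus U)\cup X$ and $\Psi=gD(O\setminus U)+D(X)\ge D(K)$. By Lemma 13,

$$
\phi([N]\setminus K)\ge\phi\big([N]\setminus(O\cup X)\big)-h(O\cap U)\ge\beta e^{h(X)}-h(O\cap U)\ge\beta .
$$

Thus $K$ is feasible and disjoint from $U$, so it contains every blocked client. Consequently, if (5) holds at the start of phase $M$, the final social cost is at most $\Psi+Y_M$.

In phases with $M\ge N\cdot\mathrm{OPT}$, every offer is at least $\mathrm{OPT}$, so no member of $O$ leaves. Call a phase *risky* if $\Lambda H\le M<N\cdot\mathrm{OPT}$. There are at most $\Lambda$ risky phases.

We show that, outside a failure event, a risky phase preserves (5) and multiplies $\Psi$ by at most $q^2$. Since $q^{2\Lambda}<8$, we may assume inductively that $q^2\Psi\le H$ at the start of each risky phase with no earlier failure.

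**The failure event.** The probe departures divide a phase into consecutive *segments*, on each of which $z$ is constant. A segment's *survivors* are its exposed clients that do not leave. Call a segment *light* if it has $z\le H$, ends with a probe departure, and has survivors of total cost at most $2H$. The phase *fails* if a member of $K$ leaves at a probe, or if two consecutive segments are light.

Condition on the history at the start of a segment with $z\le H$. The clients exposed while the survivors' total cost is still at most $2H$ have total cost at most $3H$. The segment is light only if one of them leaves, which has probability at most $3H/M$.

At most $\Lambda^2$ segments end with a departure, and $D(K)\le H$. Conditional on the history before the phase, its failure probability is therefore at most

$$
\frac HM+\frac{9\Lambda^2H^2}{M^2}. \tag{6}
$$

**Replacing lost clients.** Suppose the phase does not fail, and let $K$ and $\Psi$ denote their values at its start. Any $i\in K$ that left did so at a regular offer, when $z<D_i\le\Psi$. Then $q^2z<H\le M$, so at least two segments had already ended.

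The two most recent of these have prices at most $q^2z<H$, and one of them is not light. Its survivors have total cost greater than $2H$. Each of them has cost at most $q^2D_i$, has leverage at least $h_i$, and is outside $U$ at the end of the phase.

Process the departed members $i\in K$ one at a time. Add $g$ of these survivors to $X$ if $i\in O$, and replace $i$ by one of them if $i\in X$. Always choose survivors outside $K$ that have not been chosen before. This is possible because $D(K)\le H$ and all chosen survivors together cost at most $q^2\Psi\le H$.

The chosen clients lie outside $K\cup U$, hence outside $O$. So (5) is restored, and the new value of $\Psi$ is at most $q^2$ times the old one.

**Total cost.** Let $M^*$ be the first phase with $M^*<\Lambda H$. Apply the bound $\Psi+Y_M$ at the start of the first failing phase, or at $M^*$ if no risky phase fails. This gives

$$
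D(S)\le H+Y_{M^*}+\sum_{M\text{ risky}}Y_M\,\mathbf 1\{\text{the first failure is in phase }M\}.
$$

The variable $Y_M$ is determined before phase $M$, and $\sum_{M\text{ risky}}1/M\le2/(\Lambda H)$. By (4) and (6),

$$
\mathbb E[D(S)]\le H+4\Lambda^3H+4\Lambda^2\sum_{M\text{ risky}}\Big(H+\frac{9\Lambda^2H^2}{M}\Big)\le81\Lambda^3H .
$$

Substituting $H=8\lceil1/\beta\rceil\,\mathrm{OPT}$ completes the proof. ∎
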